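\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\K{{\bf K}}
\def\AM{{\mathcal A}}
\def\CM{{\mathcal C}}
\def\DM{{\mathcal D}}
\def\EM{{\mathcal E}}
\def\GM{{\mathcal G}}
\def\HM{{\mathcal H}}
\def\PM{{\mathcal P}}
\def\XM{{\mathcal X}}
\def\RB{{\mathbb R}}
\def\EB{{\mathbb E}}
\def\sig{\mathrm{sig}}
\def\sign{\mathrm{sign}}
\def\dist{\mathrm{dist}}
\def\hb{\mathrm{hb}}

\title{Support Vector Counts for the Mat\'ern Kernel Elastic Net\\ with Applications in Class Probability Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Losses of logistic type let a kernel classifier estimate class probabilities, but under the usual RKHS penalty they make all $n$ training points support vectors. The \emph{kernel elastic net} of $\CM$-learning tries to restore sparseness by putting weight $\omega$ on the $\ell_1$ norm of the coefficients and weight $1-\omega$ on the RKHS penalty. In this paper we count its support vectors. We assume a Mat\'ern kernel, an input density bounded above and below on $[0,1]^d$, and class probabilities bounded away from $0$ and $1$. We first bound the count in terms of the $\ell_1$ norm of the solution, simultaneously along the regularization path. If the target has Sobolev smoothness $t$, at most that of the RKHS, the tuned estimator attains the minimax rate up to a logarithm for every $\omega\in(0,1]$. Up to factors $n^{o(1)}$, it keeps $D=n^{d/(2t+d)}$ support vectors when $\omega$ is fixed, which is the least possible at this rate. It keeps at most $\sqrt{nD}$ when both penalties have their rate-optimal strength. For the Laplace kernel in dimensions one and two this square-root law is exact, and we determine the exponent over the whole transition from $D$ to $n$ support vectors.
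\end{abstract}

\section{Introduction}

Two things are commonly asked of a large-margin kernel classifier: it should depend on few training points, and it should report class probabilities. When the penalty is the norm of a reproducing kernel Hilbert space (RKHS), these demands conflict. On noisy data the support vector machine (SVM) already keeps a positive fraction of the sample (Steinwart, 2003), and Bartlett and Tewari (2007) showed that sparseness is lost wherever the loss identifies the class probability.

Zhang, Dai and Jordan (2012) proposed to escape this conflict through the penalty. Their $\CM$-learning method combines a smoothed hinge loss with the penalty
\[
\gamma\Big(\frac{1-\omega}{2}\,\beta'\K\beta+\omega\|\beta\|_1\Big),
\]
where $\K$ is the kernel matrix. We call it the \emph{kernel elastic net}. It differs from the elastic net of Zou and Hastie (2005) in having $\beta'\K\beta$ in place of $\beta'\beta$. Its proposers argued that it inherits the accuracy of RKHS regularization and the sparseness of the $\ell_1$ norm, and they observed sparse solutions in experiments. Their consistency theorem, however, concerns $\omega=0$, where no coefficient vanishes. Whether the method delivers both properties, and at what price, was left unanswered.

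The standard tools do not settle this. Bounds on the size of a lasso or elastic-net model rest on restricted eigenvalue or incoherence conditions (Bunea, 2008; Bickel et al., 2009), whereas kernel columns at nearby inputs are almost identical. Stein's formula controls the model size for any design (Tibshirani and Taylor, 2012; Bellec and Zhang, 2021), but it integrates by parts in the response and is unavailable for binary labels. Shi et al.\ (2019) bound the fraction of nonzero coefficients in kernel regression for the nonconvex $\ell_q$ penalties, $q<1$. Support recovery by dual certificates (Duval and Peyr\'e, 2015; Del Grande et al., 2026) concerns sparse targets and small noise. Short and accurate kernel expansions can be obtained by subsampling the centers in advance (Rudi et al., 2015; Marteau-Ferey et al., 2019), but this does not tell us how many centers a convex penalty selects.

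In this paper we study the question for Mat\'ern kernels on $[0,1]^d$, with an input density bounded above and below and class probabilities bounded away from $0$ and $1$. Our basic result bounds the number of nonzero coefficients in terms of their $\ell_1$ norm. It holds for all penalty weights at once and needs no smoothness of the class probability.

We then consider targets of Sobolev smoothness $t$, not exceeding that of the RKHS. With $\gamma$ tuned, every $\omega\in(0,1]$ gives the minimax rate up to a logarithm, but the number of support vectors depends on $\omega$. Write $D=n^{d/(2t+d)}$ and ignore factors $n^{o(1)}$. For fixed $\omega$ the number is $D$, and no kernel expansion attains the rate with fewer terms. When the RKHS term has the strength it would have in the conventional method and the $\ell_1$ term is balanced against it, the number is at most $\sqrt{nD}$. In other words, \emph{the fraction of support vectors is at most the minimax root mean squared error}. For the Laplace kernel with $d\le2$ our upper bound is attained throughout the transition from $D$ to $n$, by every distribution in the class. For the Laplace kernel in any dimension, the balanced penalty keeps polynomially more points than the $\ell_1$ penalty alone. Thus the kernel elastic net does reconcile sparseness with probability estimation, but its RKHS term can have a polynomial cost.

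Section~2 describes the estimator and our assumptions. Section~3 presents the basic inequality, Section~4 applies it to class probability estimation, and Section~5 concludes. The proofs are in the Appendix.

\section{Large-Margin Classifiers with the Kernel Elastic Net}

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\XM\times\{-1,1\}$, where $\XM=[0,1]^d$. Let $P_X$ be the law of $X$ and $\eta(x)=\Pr(Y=1|X=x)$. We write $\|\cdot\|$ for the norm of $L_2(P_X)$ and $\sig(z)=1/(1+e^{-z})$.

\subsection{The Surrogate Loss}

The $\CM$-loss at temperature $\rho\in(0,2]$ and its derivative are
\[
C_\rho(z)=\frac{\log(1+e^{(1-z)/\rho})}{\log(1+e^{1/\rho})},\qquad
C_\rho'(z)=-c_\rho\,\sig\Big(\frac{1-z}{\rho}\Big),\qquad
c_\rho=\frac1{\rho\log(1+e^{1/\rho})}\in[\tfrac13,1].
\]
We have $C_\rho(0)=1$, $C_\rho''>0$ and $C_\rho(z)\ge c_\rho[1-z]_+$. Put $w_1(f)=\sig((1-f)/\rho)$ and $w_2(f)=\sig((1+f)/\rho)$. Zhang et al.\ (2012) showed that the minimizer $f_*$ of the expected loss is determined by
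\[
\eta(x)=\tilde\eta(f_*(x)),\qquad \tilde\eta=\frac{w_2}{w_1+w_2}.
\]
They also noted an inequality that will be important for us:
\begin{equation}\label{eq:gap}
\sig(u-z)+\sig(u+z)\ge1\qquad(u\ge0,\ z\in\RB).
\end{equation}
The link $\tilde\eta$ is a Lipschitz bijection from $\RB$ to $(0,1)$, with positive derivative and $\tilde\eta(0)=1/2$.

\subsection{The Regularization Problem}

For $\gamma>0$ and $\omega\in(0,1]$, put $\gamma_1=\gamma\omega$ and $\gamma_2=\gamma(1-\omega)$. Kernel $\CM$-learning solves
\begin{equation}\label{eq:main}
\min_{\alpha,\beta}\ \frac1n\sum_{i=1}^nC_\rho(y_if(x_i))+\gamma_1\|\beta\|_1+\frac{\gamma_2}2\beta'\K\beta,
\qquad f=\alpha+\sum_{j=1}^n\beta_jK(\cdot,x_j).
\end{equation}
A minimizer exists exactly when both labels occur. Let $(\hat\alpha,\hat\beta)$ be any measurable choice of minimizer, and zero if there is none. Let $\hat f$ be the corresponding function and $\hat\eta=\tilde\eta(\hat f)$. The \emph{support vectors} are the $x_j$ with $\hat\beta_j\neq0$, and $\|\hat\beta\|_0$ is their number.

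Define
\[
r_i=-y_iC_\rho'(y_i\hat f(x_i)),\qquad \mu=n\gamma_2\hat\beta,\qquad g=\sum_{i=1}^n(r_i-\mu_i)K(\cdot,x_i).
\]
The Karush-Kuhn-Tucker conditions for $\beta$ read
\begin{equation}\label{eq:kkt}
|g(x_j)|\le n\gamma_1\ \text{ for all } j,\qquad g(x_j)=n\gamma_1\,\sign(\hat\beta_j)\ \text{ if }\hat\beta_j\ne0 .
\end{equation}
They imply the optimality conditions of a second convex problem:
\begin{equation}\label{eq:prox}
\mu\ \text{ minimizes }\ z\mapsto\tfrac12(r-z)'\K(r-z)+n\gamma_1\|z\|_1 .
\end{equation}
Comparison with $z=r$ gives $\|\mu\|_1\le\|r\|_1\le n$.

\subsection{Assumptions}

\begin{enumerate}
\item[(A1)] $K$ is a Mat\'ern kernel of smoothness $\nu>0$ with a fixed length scale $l$. That is, $K(x,x')=2^{1-\nu}\Gamma(\nu)^{-1}z^\nu\mathcal K_\nu(z)$, where $z=|x-x'|/l$ and $\mathcal K_\nu$ is the modified Bessel function of the second kind.
\item[(A2)] $P_X$ has a density on $\XM$ lying between two positive constants.
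\item[(A3)] $\eta_0\le\eta\le1-\eta_0$ for some $\eta_0\in(0,1/2)$.
\end{enumerate}

The case $\nu=1/2$ is the Laplace kernel $\exp(-|x-x'|/l)$. We put
\[
s=\nu+d/2 .
\]
Let $H^t$ denote the space of restrictions to $\XM$ of the Sobolev space $H^t(\RB^d)$. The RKHS $\HM_K$ equals $H^s$, with an equivalent norm (Wendland, 2005, Chapter~10). Constants $c,C$, and the meaning of ``$n$ large,'' may depend on the constants in (A1)--(A3) and on the quantities declared fixed. They never depend on $\gamma$ or $\omega$.

\section{Sparseness along the Regularization Path}

For a general vector, a small $\ell_1$ norm says nothing about the number of nonzero entries. For solutions of (\ref{eq:main}), label noise ties the two together.

\begin{theorem}\label{thm:path}
Assume (A1)--(A3) and fix $\delta>0$. For $n$ large, the following holds with probability at least $1-1/n$. For all $\gamma>0$, $\omega\in(0,1]$ and $\rho\in[1/n,2]$, every minimizer of (\ref{eq:main}) satisfies
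\[
\|\hat\beta\|_0\le n^\delta\bigg[\Big(1+\frac{n\|\hat\beta\|_1^2}{\rho^2}\Big)^{\frac{d}{4s+d}}+n\gamma(1-\omega)\|\hat\beta\|_1\bigg].
\]
\end{theorem}

Since the event does not depend on the three parameters, the theorem applies when they are chosen from the data, for example by cross-validation. The second term is the cost of the RKHS penalty. The lower bounds in Section~4 show that neither term can be dropped.

The reason for the theorem is as follows. By (\ref{eq:kkt}), all support vectors of one sign are tied for an extreme value of $g$. In a cube containing $N$ inputs, the label noise contributes to $g$ like a random mass of size $\sqrt N$. We show that this contribution breaks ties among more than a bounded number of subcubes, whatever polynomial is added to it. Distant inputs contribute almost exactly a polynomial. Many ties can therefore survive only if the nearby coefficients are large enough to cancel the noise, and the $\ell_1$ norm limits the number of cubes in which that happens.

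To prove that ties are broken, we tilt the label distribution slightly and couple the two samples. This is a multivariate use of the method of Chatterjee (2019) for bounding fluctuations from below. Inequality (\ref{eq:gap}) guarantees that a change of label moves the residual by a fixed amount, at every temperature and every fitted value.

\section{Class Probability Estimation}

We now fix $\rho\in(0,2]$. Given a resolution $h\in(0,1)$, we use the tuning
\begin{equation}\label{eq:tune}
\gamma=h^{2s}\min\{1,\omega_*/\omega\}\log n,\qquad \omega_*=(nh^d)^{-1/2}.
\end{equation}
For $\omega\ge\omega_*$ the $\ell_1$ weight is $\gamma_1=h^{2s}\omega_*\log n$, and this term alone regularizes at resolution $h$. For $\omega\le\omega_*$ the RKHS weight $\gamma_2$ is of order $h^{2s}\log n$, its conventional size up to the logarithm. We call the penalty \emph{balanced} when $\omega=\omega_*$.

\subsection{Consistency}

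Let $a(h)=\min_{f\in\HM_K}\{\|f-f_*\|^2+h^{2s}\|f\|^2_{\HM_K}\}$.

\begin{proposition}\label{prop:oracle}
Assume (A1)--(A3), fix $b\in(0,1)$, and use (\ref{eq:tune}) with $h=n^{-b/d}$. For $n$ large and every $\omega\in(0,1]$,
\[
\EB\|\hat\eta-\eta\|^2\le C\big(a(h)+\omega_*^2\big)\log n .
\]
\end{proposition}

If $f_*\in H^t$ with $0<t\le s$, truncating the Fourier transform of an extension of $f_*$ at frequency $1/h$ gives $a(h)\le Ch^{2t}\|f_*\|_{H^t}^2$. The choice $h=n^{-1/(2t+d)}$ then yields the rate $n^{-2t/(2t+d)}\log n$. Up to the logarithm, this is the minimax rate (Yang, 1999).

\subsection{The Number of Support Vectors}

In this subsection we add the following assumption.
\begin{enumerate}
\item[(A4)] $\|f_*\|_{H^t}\le M$ for fixed $M>0$ and $0<t\le s$, and $\gamma$ is given by (\ref{eq:tune}) with $h=n^{-1/(2t+d)}$.
\end{enumerate}
Then $D=n^{d/(2t+d)}$ equals $h^{-d}$, and $\omega_*=h^t=\sqrt{D/n}$. For $\omega_*^{4s/d}\le\omega\le1$ define
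\[
D_\omega=D\,\max\{1,\omega_*/\omega\}^{\frac{2d}{4s-d}},\qquad
\Phi(\omega)=\begin{cases}D/\omega&\text{if }\omega\ge\omega_*,\\[2pt] \sqrt{nD_\omega}&\text{if }\omega\le\omega_*.\end{cases}
\]
The function $\Phi$ is continuous and decreasing, with
\[
\Phi(1)=D,\qquad \Phi(\omega_*)=\sqrt{nD},\qquad \Phi(\omega_*^{4s/d})=n .
\]

\begin{theorem}\label{thm:upper}
Assume (A1)--(A4) and fix $\delta>0$. For $n$ large and every $\omega\in[\omega_*^{4s/d},1]$,
\[
\EB\|\hat\eta-\eta\|^2\le Cn^{-\frac{2t}{2t+d}}\log n
\qquad\text{and}\qquad
\EB\|\hat\beta\|_0\le n^\delta\,\Phi(\omega).
\]
\end{theorem}

The next theorem bounds the count from below. It holds for each distribution that satisfies the assumptions, and not only for a least favorable one.

\begin{theorem}\label{thm:lower}
Assume (A1)--(A4), fix $\delta>0$, and let $\omega=\omega_n\in[\omega_*^{4s/d},1]$ be deterministic. With probability tending to one,
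\begin{enumerate}
\item[\emph{(i)}] $\|\hat\beta\|_0\ge n^{-\delta}D_\omega$;
\item[\emph{(ii)}] if $1/2\le\nu<1$, then $\|\hat\beta\|_0\ge n^{-\delta}\,\Phi(\omega)\,(D_\omega/n)^{\zeta}$, where $\zeta=\big[\frac12-\frac{2-2\nu}{d}\big]_+$.
\end{enumerate}
\end{theorem}

Part (ii) uses the cusp of a rough kernel, which prevents any one coefficient from carrying much mass. A similar mechanism bounds the dimension of minimizers of interaction energies in Balagu\'e et al.\ (2013). The two theorems and Markov's inequality give the following.

\begin{corollary}\label{cor:law}
Assume (A1)--(A4). The following statements hold in probability.
\begin{enumerate}
\item[\emph{(i)}] For all $\nu$ and $d$, and fixed $\omega\in(0,1]$, we have $\|\hat\beta\|_0=D\,n^{o(1)}$.
\item[\emph{(ii)}] If $1/2\le\nu\le1-d/4$, in particular for the Laplace kernel with $d\le2$, then
\[
\|\hat\beta\|_0=\Phi(\omega_n)\,n^{o(1)}\quad\text{for every sequence }\omega_n\in[\omega_*^{4s/d},1].
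\]
The balanced penalty then keeps $\sqrt{nD}\,n^{o(1)}$ support vectors.
\item[\emph{(iii)}] For the Laplace kernel with $d\ge3$, the balanced penalty keeps between $D(n/D)^{1/d}n^{-o(1)}$ and $\sqrt{nD}\,n^{o(1)}$ support vectors.
\end{enumerate}
\end{corollary}

Under the square-root law, a cell of side $h$ has about $n/D$ inputs and contributes on average about $\sqrt{n/D}$ support vectors. This resembles Sinai's (1992) theorem that the regular points of the Burgers equation with Brownian initial velocity have dimension $1/2$, although we do not use that result. Table~\ref{tab:ex} gives an example.

\begin{table}[ht]
\centering
\caption{The Laplace kernel on $[0,1]$ with $f_*\in\HM_K$, under (A1)--(A4). In every column the mean squared error of $\hat\eta$ is $O(n^{-2/3}\log n)$. Counts are up to factors $n^{o(1)}$.}\label{tab:ex}
\medskip
\begin{tabular}{l|ccccc}\hline
$\omega$ & fixed & $[n^{-1/3},1]$ & $n^{-1/3}$ & $[n^{-4/3},n^{-1/3}]$ & $n^{-4/3}$\\ \hline
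support vectors & $n^{1/3}$ & $n^{1/3}/\omega$ & $n^{2/3}$ & $n^{5/9}/\omega^{1/3}$ & $n$\\ \hline
\end{tabular}
\end{table}

\subsection{Optimality}

Finally, the count $D$ cannot be improved by another way of selecting the centers, convex or not.

\begin{proposition}\label{prop:opt}
Fix $t,M>0$ and consider the distributions with uniform $P_X$ that satisfy (A3) and $\|f_*\|_{H^t}\le M$. Let $\check f=\check\alpha+\sum_j\check\beta_jK(\cdot,x_j)$ be any estimator with $\EB\|\check\beta\|_0\le k$ for all of them, where $1\le k\le n$ is an integer. For $n$ large, one of these distributions has
\[
\EB\|\tilde\eta(\check f)-\eta\|^2\ge c\,(k\log n)^{-2t/d}.
\]
\end{proposition}

Hence the accuracy in Theorem~\ref{thm:upper} requires $k\ge cD/(\log n)^{1+d/(2t)}$.

\section{Conclusions}

We have shown that, under (A1)--(A4), kernel $\CM$-learning with a fixed mixing weight estimates class probabilities at nearly the minimax rate with nearly the fewest possible support vectors. The conflict found by Bartlett and Tewari (2007) thus disappears once an $\ell_1$ term of sufficient weight is added. The two parts of the penalty give the same rate of estimation, but for rough kernels they affect sparseness very differently.

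Some questions remain. For intermediate $\omega$, our upper and lower bounds are shown to match only when $1/2\le\nu\le1-d/4$, and smoother kernels may beat the square-root law. The tuning (\ref{eq:tune}) uses knowledge of $t$, and we have not removed the factors $n^{o(1)}$. Our arguments do not cover the Gaussian kernel, regions without label noise, or the hinge loss itself.

\appendix

\section{Two Auxiliary Lemmas}

Cubes are axis-parallel, $\lambda Q$ is the concentric dilation of $Q$ by $\lambda$, and $\dist$ is the distance in the maximum norm. When $1/\ell$ is an integer, $\GM_\ell$ is the partition of $\XM$ into cubes of side $\ell$. Almost surely the inputs are distinct and avoid the boundaries of these cubes. Let $\PM_p$ be the polynomials of degree less than $p$, and let $p_0=\lceil2\nu\rceil+d+1$. For a cube $Q$ of side $\ell$ put
\[
W_Q(x)=\big(1+\dist(x,Q)/\ell\big)^{-1},\qquad
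\sigma(\ell)=\ell^{2\nu}(n\ell^d)^{1/2}=n^{1/2}\ell^{2s-d/2}.
\]
Note that $\sum_{Q\in\GM_\ell}W_Q(x)^{d+1}\le C$ and $\int W_Q^{d+1}dP_X\le C\ell^d$.

\begin{lemma}\label{lem:exp}
Fix an integer $p\ge p_0$. For every cube $Q\subset\RB^d$ of side $\ell\le1$ that meets $\XM$, and every $x'\in\XM$, we can write $K(\cdot,x')=P_Q(\cdot,x')+R_Q(\cdot,x')$ with $P_Q(\cdot,x')\in\PM_p$ and
\[
\sup_Q|R_Q(\cdot,x')|\le C\ell^{2\nu}W_Q(x')^{p-2\nu}.
\]
In particular, $\sup_Q|P_Q(\cdot,x')|\le C$.
\end{lemma}

\begin{proof}
Let $z=x-x'$. The series for $\mathcal K_\nu$ gives
\begin{equation}\label{eq:series}
K(x,x')=F_1(|z|^2)+|z|^{2\nu}F_2(|z|^2)
\end{equation}
with $F_1,F_2$ entire, except that the second term has an extra factor $\log|z|$ when $\nu$ is an integer. In both cases the derivatives of order $j>2\nu$ are $O(|z|^{2\nu-j})$ on bounded sets. If $\dist(x',Q)\ge\ell$, take the Taylor polynomial of $K(\cdot,x')$ at the center of $Q$. Otherwise $|z|\le C\ell$ on $Q$. We then take the Taylor polynomial of $F_1(|z|^2)$ at $z=0$, and add $F_2(0)|z|^{2\nu}\log\ell$ to it when $\nu$ is an integer.
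\end{proof}

Let $q=1/\lfloor(n/\log^2n)^{1/d}\rfloor$, so that $nq^d$ is of order $\log^2n$.

\begin{lemma}\label{lem:design}
For $n$ large, the following event $\DM$ has probability at least $1-n^{-3}$. For every grid $\GM_\ell$ with $\ell\ge q$ and every $Q\in\GM_\ell$, the cube $Q$ contains at most $Cn\ell^d$ inputs. Moreover, for each $P\in\PM_{p_0}$, at least $cn\ell^d$ of them satisfy $|P(x_i)|\ge\frac12\sup_Q|P|$.
\end{lemma}

\begin{proof}
By equivalence of norms on $\PM_{p_0}$, we have $\sup_Q|\nabla P|\le C\ell^{-1}\sup_Q|P|$. So $Q$ can be cut into a fixed number of equal subcubes such that each $P$ has $|P|\ge\frac12\sup_Q|P|$ throughout one of them. There are $O(n^2)$ subcubes in all, and each has an expected number of inputs of order $n\ell^d\ge\log^2n$. Chernoff's bound completes the proof.
\end{proof}

On $\DM$, any cube of side $\ell\ge q$ contains at most $Cn\ell^d$ inputs, and $\sum_iW_Q(x_i)^{d+1}\le Cn\ell^d$ for $Q\in\GM_\ell$.

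\section{The Proof of Theorem~\ref{thm:path}}\label{ap:path}

Fix a small $\kappa>0$ and let $B=\lceil n^\kappa\rceil$. In this section constants may depend on $\kappa$, but not on $\rho$. The exponents
\[
a_0=1+\frac{2d+2}{\nu},\quad a_1=a_0\Big(2s-\frac d2\Big),\quad a_2=a_1+2s+1,\quad a_3=a_0d+4a_1+2
\]
depend only on $d$ and $\nu$. We call $\ell$, and the cubes of $\GM_\ell$, \emph{admissible} if $\ell=B^{-j}$ for an integer $j\ge2$ and $n\ell^d\ge B^{a_3}$. The \emph{children} of an admissible cube are its $B^d$ subcubes in $\GM_{\ell/B}$. For $n$ large their side is at least $q$. For admissible $\ell$ put
\[
\tau_\ell=\sigma(B^{-a_0}\ell)=B^{-a_1}\sigma(\ell),\qquad\text{so that}\quad \tau_\ell\ge B\ell^{2\nu}\ge n^{-2\nu/d}.
\]
Let $Tu=\int K(\cdot,x)u(x)\,dP_X(x)$. We first approximate a bump by a function in the range of $T$.

\begin{lemma}\label{lem:bump}
Let $S\subset\XM$ be a cube of side $\ell'$, let $\xi\in(0,1)$, and put $b=\ell'\xi^{1/\nu}$. There are a function $\varphi$, equal to $1$ on $S$ and to $0$ outside $2S$, and a continuous $\chi$ on $\XM$ such that
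\[
\sup_\XM|T\chi-\varphi|\le C\xi,\qquad \|\chi\|\le C\xi b^{d/2-2s},\qquad \sup_\XM|\chi|\le C\xi b^{-2s}.
\]
\end{lemma}

\begin{proof}
Rescaling a fixed smooth bump gives $\|\varphi\|_{\HM_K}\le C(\ell')^{-\nu}=C\xi b^{-\nu}$. On $\HM_K$ the operator $T$ is self-adjoint and $\langle Tv,v\rangle_{\HM_K}=\|v\|^2$. Put $\lambda=b^{2s}$, $\chi=(T+\lambda)^{-1}\varphi$ and $v=\lambda\chi=\varphi-T\chi$. The spectral theorem gives $\|v\|_{\HM_K}\le\|\varphi\|_{\HM_K}$ and $\|v\|\le\lambda^{1/2}\|\varphi\|_{\HM_K}$. Since $s>d/2$, Agmon's interpolation inequality and (A2) give
\[
\sup_\XM|v|\le C\|v\|^{1-d/(2s)}\|v\|_{\HM_K}^{d/(2s)}\le Cb^\nu\|\varphi\|_{\HM_K}\le C\xi .
\]
All three bounds follow.
\end{proof}

A \emph{score} is a measurable function $e:\XM\times\{-1,1\}\to[-1,1]$ with $|e(x,1)-e(x,-1)|\ge1$ for all $x$. Write $G_e=\sum_ie(x_i,y_i)K(\cdot,x_i)$.

\begin{lemma}\label{lem:ties}
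Fix $p\ge p_0$ and $L\ge2$. For each admissible $Q$, let $\EM_Q$ be a deterministic family of at most $n^L$ scores. There is a constant $m_0$ such that, for $n$ large, the following holds with probability at least $1-n^{-3}$. For every admissible $Q\in\GM_\ell$, every $e\in\EM_Q$ and every $P\in\PM_p$ with $\sup_Q|P|\le n^L$, fewer than $m_0$ children $S$ of $Q$ contain an input and satisfy
\begin{equation}\label{eq:tie}
\Big|\max_{x_i\in S}(G_e+P)(x_i)\Big|\le\tau_\ell .
\end{equation}
\end{lemma}

\begin{proof}
Fix $Q$, $e$ and children $S_1,\dots,S_m$ with pairwise disjoint closures. The constant $m$ is chosen at the end, and $C_m,c_m$ denote constants that may depend on it. Write $\tau=\tau_\ell$. Let $E$ be the event that each $S_k$ contains an input and that a single polynomial $P$ as above satisfies (\ref{eq:tie}) for all the $S_k$.

\emph{Step 1: tilting the labels.} Apply Lemma~\ref{lem:bump} to each $S_k$ with $\xi=B^{-2d-2}$, obtaining $\chi_k$. Here $b=B^{-a_0}\ell$ and $\tau=\sigma(b)$. For $\theta\in[0,1]^m$ put
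\[
v_\theta(x)=\frac{\tau}{n\xi}\,\frac{\sum_k\theta_k\chi_k(x)}{e(x,1)-e(x,-1)} .
\]
Then
\[
\|v_\theta\|\le C_mn^{-1/2},\qquad \sup|v_\theta|\le C_m(nb^d)^{-1/2}\le C_mB^{-2a_1-1}.
\]
Take independent uniform variables $U_i$ on $[0,1]$. Set $y_i=1$ when $U_i\le\eta(x_i)$, and $y_i^\theta=1$ when $U_i\le\eta(x_i)+v_\theta(x_i)$, the labels being $-1$ otherwise. Let $G_e^\theta$ and $E^\theta$ be defined from the labels $y_i^\theta$. By (A3), the $\chi^2$ divergence of the law of $(x_i,y_i)$ from that of $(x_i,y_i^\theta)$ is at most $C\|v_\theta\|^2$. The Cauchy-Schwarz inequality therefore gives
\begin{equation}\label{eq:cs}
\Pr(E)^2\le(1+C\|v_\theta\|^2)^n\Pr(E^\theta)\le C_m\Pr(E^\theta).
\end{equation}

\emph{Step 2: the effect of the tilt.} Let $\Delta_i=e(x_i,y_i^\theta)-e(x_i,y_i)$. By Lemma~\ref{lem:exp}, on $Q$ we have
\[
G_e^\theta-G_e=\frac\tau\xi\sum_k\theta_kT\chi_k+P^\theta+Z^\theta,\qquad
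Z^\theta(x)=\sum_i\big(\Delta_iR_Q(x,x_i)-\EB[\Delta_iR_Q(x,x_i)]\big).
\]
The first term is the expectation of the left side. The random polynomial $P^\theta\in\PM_p$ is defined like $Z^\theta$, with $P_Q$ in place of $R_Q$, and $\sup_Q|P^\theta|\le Cn$.

For fixed $x\in Q$, the summands of $Z^\theta(x)$ are independent and bounded by $C\ell^{2\nu}\le C\tau/B$. Since $\EB[\Delta_i^2|x_i]\le4\sup|v_\theta|$, their total variance is at most $C\sigma(\ell)^2\sup|v_\theta|\le C_m\tau^2/B$. To evaluate $Z^\theta$ at an input $x_j\in Q$, condition on $x_j$, bound the $j$th summand by $\tau/2$, and apply Bernstein's inequality to the others. Outside an event of probability $2n\exp(-c_mB)$, we get $|Z^\theta(x_j)|\le\tau$ for all $x_j\in Q$. The bump attached to $S_k$ vanishes on the other chosen children. Hence, outside that event,
\begin{equation}\label{eq:shift}
\big|(G_e^\theta-G_e-P^\theta)(x_j)-\tau\theta_k/\xi\big|\le C_m\tau\qquad\text{for all $k$ and all }x_j\in S_k .
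\end{equation}

\emph{Step 3: averaging over $\theta$.} Take a $\tau$-net of $\{P\in\PM_p:\sup_Q|P|\le2n^L\}$ in the supremum norm on $Q$. It can be chosen with at most $n^{L'}$ elements, where $L'$ does not depend on $m$. If $E^\theta$ and (\ref{eq:shift}) hold, then some $P'$ in the net satisfies
\[
\Big|\max_{x_j\in S_k}(G_e+P')(x_j)+\tau\theta_k/\xi\Big|\le C_m\tau,\qquad k=1,\dots,m .
\]
Given $P'$ and the original sample, this confines $\theta$ to a cube of side $C_m\xi$. By Fubini's theorem,
\[
\int_{[0,1]^m}\Pr(E^\theta)\,d\theta\le C_mn^{L'}\xi^m+2n\exp(-c_mB).
\]
Together with (\ref{eq:cs}), this gives $\Pr(E)\le C_mn^{L'/2}B^{-(d+1)m}$ for $n$ large.

There are at most $2n$ admissible cubes, $n^L$ scores for each, and $B^{dm}$ choices of children. The union of all the events $E$ thus has probability at most $C_mn^{1+L+L'/2}B^{-m}$. This is below $n^{-3}$ if $m$ is a sufficiently large constant and $n$ is large. Finally, among any $m_0=2^dm$ children there are $m$ whose grid coordinates have the same parities, and these have disjoint closures.
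\end{proof}

We now apply this to the estimator. Given a minimizer of (\ref{eq:main}), put $M_Q=\sum_{x_j\in9B^2Q}|\hat\beta_j|$. Call an admissible cube $Q\in\GM_\ell$ \emph{light} if
\begin{equation}\label{eq:light}
n\big(\ell^{2s}/\rho+\gamma_2\big)M_Q\le B^{-a_2}(n\ell^d)^{1/2},
\end{equation}
and \emph{heavy} otherwise. Let $L_0=2s/d+1$.

\begin{lemma}\label{lem:light}
There is a constant $m_0$ such that, for $n$ large, with probability at least $1-1/n$ the event $\DM$ occurs and the following holds. For all $\gamma>0$, $\omega\in(0,1]$, $\rho\in[1/n,2]$ and every minimizer with $\|\hat\beta\|_1/\rho\le n^{L_0}$:
\begin{enumerate}
\item[\emph{(i)}] fewer than $2m_0$ children of a light cube contain a support vector;
\item[\emph{(ii)}] if $\ell$ is admissible and $\tau_\ell\ge6n\gamma_1$, then every cube of $\GM_\ell$ is heavy.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a constant $p\ge p_0$ with $B^{2\nu-p}\le n^{-L_0-2}$. For admissible $Q$ let $Q'=3BQ$, whose side is at most $1$. Let $\EM_Q$ consist of the functions $\pm e_{u,P}$, where
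\[
e_{u,P}(x,y)=\begin{cases}y\,\sig(u-yP(x))&\text{if }x\in Q',\\ y/2&\text{otherwise.}\end{cases}
\]
Here $u$ runs over a $(1/n)$-net of $[0,n]$, and $P$ over a $(1/n)$-net of $\{P\in\PM_p:\sup_{Q'}|P|\le n^{L_0+3}\}$. By (\ref{eq:gap}) these functions are scores. Their number is at most $n^L$ for a constant $L\ge2$. We work on the intersection of $\DM$ with the event of Lemma~\ref{lem:ties}.

The objective in (\ref{eq:main}) equals $1$ at the origin. So $C_\rho(y_i\hat f(x_i))\le n$, and hence $y_i\hat f(x_i)\ge-3n$, for all $i$. As both labels occur, $|\hat\alpha|\le3n+\|\hat\beta\|_1$.

Apply Lemma~\ref{lem:exp} on $Q'$ to each term of $\hat f/\rho$, noting that $W_{Q'}\le1/B$ outside $9B^2Q$. The resulting polynomial is bounded by $n^{L_0+3}$ on $Q'$. Rounding it and $1/\rho$ to the nets, we obtain $u$ and $P$ with $|u-1/\rho|\le1/n$ and
\[
\sup_{Q'}|\hat f/\rho-P|\le C(B\ell)^{2\nu}M_Q/\rho+2/n .
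\]
Put $e=e_{u,P}$ and $z_i=(r_i-\mu_i)/c_\rho-e(x_i,y_i)$. Then $\|z\|_1\le5n$. Since $\sig$ is Lipschitz and $Q'$ contains at most $Cn(B\ell)^d$ inputs,
\[
\sum_{x_i\in Q'}|z_i|\le3+CB^{2s}n\big(\ell^{2s}/\rho+\gamma_2\big)M_Q .
\]
Next apply Lemma~\ref{lem:exp} on $Q$ to $g/c_\rho-G_e=\sum_iz_iK(\cdot,x_i)$, noting that $W_Q\le1/B$ outside $Q'$. This gives $P_1\in\PM_p$ with $\sup_Q|P_1|\le Cn$ and
\[
\sup_Q|g/c_\rho-G_e-P_1|\le C\ell^{2\nu}\Big(\sum_{x_i\in Q'}|z_i|+5nB^{2\nu-p}\Big).
\]
If $Q$ is light, the right side is at most $C\tau_\ell/B\le\tau_\ell/2$.

For (i), let $Q$ be light and suppose that a child $S$ contains an input with $\hat\beta_j>0$. By (\ref{eq:kkt}), $\max_{x_i\in S}g(x_i)=n\gamma_1$, and in particular $n\gamma_1\le2n$. So $S$ satisfies (\ref{eq:tie}) with the score $e$ and the polynomial $P_1-n\gamma_1/c_\rho$. There are fewer than $m_0$ such children. Negative coefficients are treated in the same way, with $-e$ and $-P_1-n\gamma_1/c_\rho$.

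For (ii), we have $|g(x_i)|/c_\rho\le3n\gamma_1\le\tau_\ell/2$ for all $i$. On $\DM$ every child contains an input. If $Q$ were light, all $B^d>m_0$ children would satisfy (\ref{eq:tie}) with $e$ and $P_1$, which is impossible.
\end{proof}

We can now prove the theorem. Choose $\kappa$ with $\kappa(a_2+a_3+4d)\le\min\{\delta,1\}/2$, and work on the event of Lemma~\ref{lem:light}. Put
\[
\Xi=\big(1+n\|\hat\beta\|_1^2/\rho^2\big)^{d/(4s+d)},\qquad \Psi=\Xi+n\gamma_2\|\hat\beta\|_1 .
\]
If $\|\hat\beta\|_1/\rho>n^{L_0}$, then $\Xi\ge n$ and there is nothing to prove. Otherwise, since $\sum_{Q\in\GM_\ell}M_Q\le CB^{2d}\|\hat\beta\|_1$ and $n\ell^d\ge1$, the number of heavy cubes of an admissible side $\ell$ is at most
\[
CB^{2d+a_2}\big(\sigma(\ell)\|\hat\beta\|_1/\rho+n\gamma_2\|\hat\beta\|_1\big).
\]
If $\ell^{-d}\ge\Xi$, then $\sigma(\ell)\|\hat\beta\|_1/\rho\le\Xi^{(4s+d)/(2d)}\,\Xi^{-(4s-d)/(2d)}=\Xi$. If $\ell^{-d}<\Xi$, there are fewer than $\Xi$ cubes altogether. In both cases there are at most $CB^{2d+a_2}\Psi$ heavy cubes.

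Let $N_j$ be the number of cubes of side $B^{-j}$ that contain a support vector. Let $B^{-J}$ be the smallest admissible side, so that $2\le J\le1/\kappa$. By Lemma~\ref{lem:light}-(i),
\[
N_2\le B^{2d},\qquad N_{j+1}\le2m_0N_j+CB^{3d+a_2}\Psi\quad(2\le j<J).
\]
As $m_0$ and $J$ are bounded, $N_J\le CB^{3d+a_2}\Psi$. A cube of side $B^{-J}$ contains at most $CB^{a_3+d}$ inputs. Therefore $\|\hat\beta\|_0\le CB^{a_2+a_3+4d}\Psi\le n^\delta\Psi$ for $n$ large. \qed

\section{The Proof of Proposition~\ref{prop:oracle}}

Let $\varepsilon_i=-y_iC_\rho'(y_if_*(x_i))$. Given the inputs, these variables are independent, centered and bounded by $1$. Put $\hb(z)=\min\{z^2,|z|\}$, and note that $\hb(z+z')\le4\hb(z)+4\hb(z')$. By (A3), $f_*$ is bounded. Since $C_\rho''$ is positive, continuous and bounded,
\begin{equation}\label{eq:breg}
c\,\hb(z)\le C_\rho\big(y_i(f_*(x_i)+z)\big)-C_\rho\big(y_if_*(x_i)\big)+\varepsilon_iz\le Cz^2\qquad(z\in\RB).
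\end{equation}

\emph{Step 1: the noise.} We split the noise by a projection, as Dalalyan et al.\ (2017) do for correlated designs. For a grid $\GM_\ell$ with $\ell\ge q$, let $\Pi_\ell$ be the orthogonal projection in $\RB^n$ onto the vectors that agree, on each cube, with an element of $\PM_{p_0}$. On $\DM$, the entries of this block diagonal matrix are $O(1/(n\ell^d))$ by Lemma~\ref{lem:design}, so its absolute row sums are bounded. By Lemma~\ref{lem:exp}, each column $k_j$ of $\K$ differs from a vector in the range of $\Pi_\ell$ by a vector of Euclidean norm at most $C\sigma(\ell)$ and maximum norm at most $C\ell^{2\nu}$. Hence
\[
\|(I-\Pi_\ell)k_j\|_2\le C\sigma(\ell),\qquad \|(I-\Pi_\ell)k_j\|_\infty\le C\ell^{2\nu}.
\]
Put $V_\ell=\varepsilon'(I-\Pi_\ell)\K(I-\Pi_\ell)\varepsilon$, and let $\EB_x$ denote expectation given the inputs. On $\DM$,
\begin{equation}\label{eq:noise}
\EB_xV_\ell\le\mathrm{tr}\big((I-\Pi_\ell)\K\big)\le Cn\ell^{2\nu},\qquad
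\EB_x\|\Pi_\ell\varepsilon\|_1\le(n\,\mathrm{tr}\,\Pi_\ell)^{1/2}\le C(n\ell^{-d})^{1/2}.
\end{equation}
Now take $\ell=1/\lceil1/h\rceil$, and write $\Pi$ and $V$ for $\Pi_\ell$ and $V_\ell$. By Hoeffding's inequality there is an event $\AM\subset\DM$, of probability at least $1-n^{-2}$, on which both labels occur and
\begin{equation}\label{eq:hoeff}
\|\Pi\varepsilon\|_\infty\le C\omega_*\sqrt{\log n},\qquad
\tfrac1n\|\K(I-\Pi)\varepsilon\|_\infty\le Ch^{2s}\omega_*\sqrt{\log n}.
\end{equation}

\emph{Step 2: a comparison point.} Identify functions with their vectors of values at the inputs. Let $f_h$ attain $a(h)$, and put $A=\frac1n\|f_h-f_*\|_2^2+h^{2s}\|f_h\|_{\HM_K}^2$, so that $\EB A=a(h)$. Let $\bar\beta=(\K+nh^{2s}I)^{-1}f_*$ and $\bar f=\K\bar\beta$. This is the kernel ridge fit to the noiseless values, and $nh^{2s}\bar\beta=f_*-\bar f$. Therefore
\[
\tfrac1n\|\bar f-f_*\|_2^2+h^{2s}\bar\beta'\K\bar\beta\le A,\qquad \|\bar\beta\|_1\le h^{-2s}A^{1/2}.
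\]
Write $\mathrm{pen}(\beta)=\gamma_1\|\beta\|_1+\frac{\gamma_2}2\beta'\K\beta$. By (\ref{eq:tune}), $\mathrm{pen}(\bar\beta)\le(A+\omega_*^2)\log n$.

\emph{Step 3: the empirical error.} Let $H_n=\frac1n\sum_i\hb(\hat f(x_i)-f_*(x_i))$. The range of $\Pi$ contains the constants. Comparing $(\hat\alpha,\hat\beta)$ with $(0,\bar\beta)$ and using (\ref{eq:breg}), we get
\[
cH_n+\mathrm{pen}(\hat\beta)\le CA+\mathrm{pen}(\bar\beta)+\tfrac1n(\Pi\varepsilon)'(\hat f-\bar f)+\tfrac1n\varepsilon'(I-\Pi)\K(\hat\beta-\bar\beta).
\]
For $0\le\lambda\le c/2$ we have $\lambda|z|\le\frac c2\hb(z)+C\lambda^2$. So on $\AM$ the third term on the right is at most $\frac c2H_n+A+C\omega_*^2\log n$.

If $\omega\ge\omega_*$, then by (\ref{eq:hoeff}) the last term is at most $\frac{\gamma_1}2(\|\hat\beta\|_1+\|\bar\beta\|_1)$. If $\omega<\omega_*$, then $\gamma_2\ge\frac12h^{2s}\log n$. By the Cauchy-Schwarz inequality, the last term is then at most
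\[
\frac{\gamma_2}4\big(\hat\beta'\K\hat\beta+\bar\beta'\K\bar\beta\big)+\frac{2V}{n^2\gamma_2},
\]
and $\EB_xV/(n^2\gamma_2)\le C\omega_*^2$ by (\ref{eq:noise}). In both cases,
\begin{equation}\label{eq:oracle}
\EB\big[\big(H_n+\mathrm{pen}(\hat\beta)\big)I_\AM\big]\le C\big(a(h)+\omega_*^2\big)\log n .
\end{equation}

\emph{Step 4: the population error.} The optimality of $f_h$ gives $f_h=Tu$ with $u=h^{-2s}(f_*-f_h)$, and $\int|u|\,dP_X\le Ch^{-2s}$. Let $v=\hat f-f_h$. By Lemma~\ref{lem:exp}, on each $Q\in\GM_q$ the function $v$ is uniformly within some $b_Q$ of an element of $\PM_{p_0}$, where
\[
\sum_{Q\in\GM_q}q^db_Q\le Cq^{2s}\big(\|\hat\beta\|_1+h^{-2s}\big).
\]
On $\DM$, at least $cnq^d$ inputs in $Q$ satisfy $\sup_Q|v|\le2|v(x_i)|+3b_Q$. Since $\hb(b_Q)\le b_Q$, summing over $Q$ gives
\[
\int\hb(v)\,dP_X\le\frac Cn\sum_i\hb(v(x_i))+C\sum_Qq^db_Q\le C(H_n+A)+Cq^{2s}\big(\|\hat\beta\|_1+h^{-2s}\big).
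\]
Because $2s>d$, $(q/h)^d\le C\omega_*^2\log^2n$ and $\omega_*$ is polynomially small, we have $(q/h)^{2s}\le\omega_*^2$ for $n$ large. If $\omega\ge\omega_*$, it follows that $q^{2s}\|\hat\beta\|_1\le\mathrm{pen}(\hat\beta)$. If $\omega<\omega_*$, then $\|\mu\|_1\le n$ gives $\|\hat\beta\|_1\le1/\gamma_2\le h^{-2s}$.

Finally, $(\hat\eta-\eta)^2\le C\hb(\hat f-f_*)\le C\hb(v)+C(f_h-f_*)^2$. The proposition follows from (\ref{eq:oracle}) and $\Pr(\AM^c)\le n^{-2}$. \qed

\section{The Proof of Theorem~\ref{thm:upper}}

The first assertion is Proposition~\ref{prop:oracle} with $a(h)\le Ch^{2t}=C\omega_*^2$. For the second, put $\ell_\omega=D_\omega^{-1/d}$. The definitions give
\begin{equation}\label{eq:level}
n^{-1/d}\le\ell_\omega\le h,\qquad n\gamma_1=\sigma(\ell_\omega)\log n,\qquad D_\omega\le\Phi(\omega)\le\sqrt{nD_\omega}.
\end{equation}
We claim that
\begin{equation}\label{eq:moments}
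\EB\big[\|r-\varepsilon\|_2^2I_\AM\big]\le CD\log n,\quad
\EB\big[\|\mu\|_1I_\AM\big]\le C\Phi(\omega)\log n,\quad
\EB\big[\|\hat\beta\|_1I_\AM\big]\le Ch^{-2s}\sqrt{D_\omega/n}.
\end{equation}
The first bound follows from (\ref{eq:oracle}), because $\|r-\varepsilon\|_2^2\le CnH_n$ and $n\omega_*^2=D$. If $\omega\ge\omega_*$, the other two also follow from (\ref{eq:oracle}), because $\gamma_1=h^{2s}\omega_*\log n$ and $\gamma_2\le\gamma_1/\omega$.

Let $\omega<\omega_*$. If $\ell_\omega<2q$, then $\|\mu\|_1\le n\le C\Phi(\omega)\log n$. Otherwise take $\ell=1/\lceil1/\ell_\omega\rceil\ge q$, and compare $\mu$ with $z=r-(I-\Pi_\ell)\varepsilon$ in (\ref{eq:prox}). This gives
\[
\|\mu\|_1\le\frac{V_\ell}{2n\gamma_1}+\|\Pi_\ell\varepsilon\|_1+\sqrt n\,\|r-\varepsilon\|_2 .
\]
By (\ref{eq:noise}), (\ref{eq:level}) and the first bound, the expectation of the right side on $\AM$ is at most $C\sqrt{nD_\omega}+C\sqrt{nD\log n}$. This proves the second bound. The third follows on dividing by $n\gamma_2\ge\frac12nh^{2s}\log n$.

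Now apply Theorem~\ref{thm:path} with $\delta/2$. The map $z\mapsto z^{2d/(4s+d)}$ is concave, so Jensen's inequality and (\ref{eq:moments}) give
\[
\EB[\Xi I_\AM]\le1+C\big(h^{-4s}D_\omega\big)^{d/(4s+d)}\le CD_\omega\le C\Phi(\omega).
\]
The other term in Theorem~\ref{thm:path} is $\|\mu\|_1$. The exceptional events contribute at most $n(n^{-1}+n^{-2})\le2$ to $\EB\|\hat\beta\|_0$. \qed

\section{The Proof of Theorem~\ref{thm:lower}}

We use the notation of Appendix~\ref{ap:path}, with $\kappa$ small. Write $U\preceq U'$ if $U\le B^{C}U'$ for $n$ large, where the exponent $C$ depends only on $d$ and $\nu$. Constants and powers of $\log n$ are $\preceq1$. Since $\kappa$ can be arbitrarily small, it suffices to prove both bounds with $\succeq$ in place of the factor $n^{-\delta}$. Put $N=n\ell_\omega^d=n/D_\omega$.

\emph{Step 1: every cube carries mass.} We work on the event of Lemma~\ref{lem:light}. The lemma applies because $\|\hat\beta\|_1\le1/\gamma_1\le n^{2s/d}$ by (\ref{eq:level}). Let $\ell_0$ be the smallest admissible side with $\tau_{\ell_0}\ge6n\gamma_1$. It exists for small $\kappa$, since $B^{-2}$ then qualifies. Minimality and (\ref{eq:level}) give $\ell_\omega\le\ell_0\preceq\ell_\omega$.

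Put $\ell=B^3\ell_0$, which is at most $1/B$ for small $\kappa$. Each $Q\in\GM_\ell$ contains $9B^2Q_0$ for some $Q_0\in\GM_{\ell_0}$, and $Q_0$ is heavy by Lemma~\ref{lem:light}-(ii). Thus
\[
\sum_{x_j\in Q}|\hat\beta_j|\succeq\frac{\sqrt N}{n(\ell_\omega^{2s}+\gamma_2)}\qquad\text{for every }Q\in\GM_\ell .
\]
In particular $\|\hat\beta\|_0\ge\ell^{-d}\succeq D_\omega$, which is (i).

For $\omega>1/2$, part (ii) follows from (i). So let $\omega\le1/2$. Then $\gamma_2/\ell_\omega^{2s}\ge\frac12\min\{1,\omega_*/\omega\}$. Since $\Phi(\omega)=D_\omega\sqrt N\min\{1,\omega_*/\omega\}$, we obtain
\begin{equation}\label{eq:mass}
\sum_{x_j\in Q}|\mu_j|\succeq\ell^d\,\Phi(\omega)\qquad\text{for every }Q\in\GM_\ell .
\end{equation}
We will show that $|\mu_j|\preceq N^\zeta$ for all inputs in at least half of these cubes. Together with (\ref{eq:mass}), this proves (ii).

\emph{Step 2: typical cubes.} By (\ref{eq:level}), (\ref{eq:moments}) and Markov's inequality, with probability tending to one we have $\|r-\varepsilon\|_2^2\le BD_\omega$ and $\|\mu\|_1\le BD_\omega\sqrt N$. Write $W_i=W_Q(x_i)^{d+1}$. Averaging over $Q$ shows that at least half of the cubes $Q\in\GM_\ell$ satisfy $3Q\subset\XM$ and
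\begin{equation}\label{eq:typical}
\sum_iW_i(r_i-\varepsilon_i)^2\preceq1,\qquad \sum_iW_i|\mu_i|\preceq\sqrt N .
\end{equation}
Fix such a cube. Below we use $O(n^3)$ vectors $\psi\in\RB^n$, counted over all cubes, each determined by the inputs alone. By Hoeffding's inequality, with probability tending to one they all satisfy $|\varepsilon'\psi|\le\|\psi\|_2\log n$. By (\ref{eq:typical}) and the Cauchy-Schwarz inequality, they then satisfy
\begin{equation}\label{eq:test}
|r'\psi|\preceq\Big(\sum_i\psi_i^2/W_i\Big)^{1/2}.
\end{equation}

\emph{Step 3: opposite signs are separated.} Since $\nu<1$, (\ref{eq:series}) takes the form
\begin{equation}\label{eq:cusp}
K(x,x')=1-c_\nu|x-x'|^{2\nu}+k_2(x-x'),
\end{equation}
where $c_\nu>0$, the function $k_2$ is twice continuously differentiable, and $k_2(z)=O(|z|^2)$.

Call $x_i$ \emph{near} if $\dist(x_i,Q)<2\ell$, and \emph{far} otherwise. For near $x_i$ let $R_i=K(\cdot,x_i)-1$. For far $x_i$ let $R_i$ be $K(\cdot,x_i)$ minus its Taylor polynomial of degree $p_0-1$ at the center of $Q$. On $3Q$ we have $|R_i|\le C\ell^{2\nu}W_i$. Because $2\nu\ge1$, the Lipschitz constant of $R_i$ there is at most $C\ell^{2\nu-1}W_i$. For far $x_i$, the second derivatives of $R_i$ on $3Q$ are at most $C\ell^{2\nu-2}W_i$.

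Write $g=P+g_1$, where $g_1=\sum_i(r_i-\mu_i)R_i$ and $P\in\PM_{p_0}$. Apply (\ref{eq:typical}) and (\ref{eq:test}) with $\psi_i=R_i(x_j)$ and with $\psi_i=R_i(x_j)-R_i(x_k)$. For inputs $x_j,x_k\in3Q$ this gives
\[
|g_1(x_j)|\preceq\sigma(\ell),\qquad |g_1(x_j)-g_1(x_k)|\preceq\sigma(\ell)|x_j-x_k|/\ell .
\]
Also $|g(x_j)|\le n\gamma_1\preceq\sigma(\ell)$, so Lemma~\ref{lem:design} yields $\sup_Q|P|\preceq\sigma(\ell)$. By equivalence of norms, the first and second derivatives of $P$ on $3Q$ are $\preceq\sigma(\ell)/\ell$ and $\preceq\sigma(\ell)/\ell^2$, respectively.

At two support vectors of opposite signs, the values of $g$ differ by $2n\gamma_1\succeq\sigma(\ell)$. Hence
\begin{equation}\label{eq:sep}
x_j\in Q\ \text{ and }\ \mu_j\mu_k<0\quad\Longrightarrow\quad|x_j-x_k|\succeq\ell ,
\end{equation}
the case $x_k\notin3Q$ being trivial.

\emph{Step 4: each coefficient is small.} Let $x_j\in Q$. For $n$ large we have $3q\le\ell$. On $\DM$, each of the $2^d$ orthants at $x_j$ contains an input whose coordinates all differ from those of $x_j$ by amounts between $q$ and $3q$. Choose one in each orthant. No hyperplane separates $x_j$ from these points, so $x_j=\sum_k\lambda_kx_k$ is a convex combination of them. These choices depend only on the inputs. Define
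\[
\Lambda\phi=\sum_k\lambda_k\phi(x_k)-\phi(x_j),\qquad \psi_i=\Lambda R_i .
\]
The functional $\Lambda$ annihilates affine functions. Step~3 and (\ref{eq:cusp}) therefore give
\[
|\Lambda P|\preceq q^2\ell^{2\nu-2}\sqrt N,\qquad
|\psi_i|\le\begin{cases}Cq^2\ell^{2\nu-2}W_i&\text{for far }x_i,\\ Cq^2(q+|x_i-x_j|)^{2\nu-2}&\text{for near }x_i.\end{cases}
\]
The function $|\cdot-x_i|^{2\nu}$ is convex. So (\ref{eq:cusp}) also gives the one-sided bounds $\psi_i\le Cq^2$ for near $x_i$, and $\psi_j\le-cq^{2\nu}$.

Suppose that $\mu_j>0$; the other sign is symmetric. By (\ref{eq:kkt}),
\[
0\ge\Lambda g=\Lambda P+r'\psi-\mu_j\psi_j-\sum_{i\ne j}\mu_i\psi_i .
\]
For every $i\ne j$ we have $\mu_i\psi_i\preceq q^2\ell^{2\nu-2}W_i|\mu_i|$. For far $x_i$ this is immediate. For near $x_i$ it follows from the one-sided bound if $\mu_i>0$, and from (\ref{eq:sep}) if $\mu_i<0$. By (\ref{eq:typical}) and (\ref{eq:test}),
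\[
q^{2\nu}\mu_j\preceq q^2\ell^{2\nu-2}\sqrt N+\Big(\sum_i\psi_i^2/W_i\Big)^{1/2}.
\]
Near inputs have $W_i\ge c$. Grouping them into dyadic shells around $x_j$, with radii from $q$ to $C\ell$, and adding the far inputs, we find
\[
\sum_i\psi_i^2/W_i\preceq nq^4\big(q^{d+4\nu-4}+\ell^{d+4\nu-4}\big).
\]
Since $nq^d\preceq1$, we conclude that
\[
\mu_j\preceq1+(q/\ell)^{2-2\nu}\sqrt N\preceq1+N^{\frac12-\frac{2-2\nu}d}\preceq N^\zeta .
\]
This completes the proof. \qed

\section{The Proof of Proposition~\ref{prop:opt}}

Take a grid $\GM_\ell$ with $m=\ell^{-d}$ cubes, where $100k\log n\le m\le Ck\log n$. Let $\varphi_Q$ be a rescaled smooth bump that is supported in $Q$ and equals $1$ on $\frac12Q$. For $\theta\in\{-1,1\}^m$ let $f_\theta=c_1\ell^t\sum_Q\theta_Q\varphi_Q$. For each fixed integer $j\ge0$ we have $\|f_\theta\|_{H^j}\le Cc_1\ell^{t-j}$. By interpolation, a small constant $c_1$ ensures that $\|f_\theta\|_{H^t}\le M$ and that $\eta=\tilde\eta(f_\theta)$ satisfies (A3).

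Draw $\theta$ uniformly, and draw $z$ uniformly from $[-\ell/4,\ell/4]^d$, independently of each other and of the inputs. The labels are generated from $f_\theta$, independently of $z$. Consider the $m$ test points obtained by shifting the centers of the cubes by $z$.

Condition on the inputs and on $z$. Expansions with at most $2k$ nonzero coefficients lie in at most $n^{2k}$ linear spaces of dimension at most $2k+1$. By Sauer's lemma, the indicators $I_{[f>0]}$ of these expansions form at most $n^{2k}(m+1)^{2k+1}\le n^{8k}$ patterns on the test points. By Hoeffding's inequality, a given pattern disagrees with $(I_{[\theta_Q>0]})_Q$ in fewer than $m/4$ places with probability at most $e^{-m/8}$. So with probability at least $3/4$, every pattern has at least $m/4$ disagreements.

By Markov's inequality, $\|\check\beta\|_0\le2k$ with probability at least $1/2$. The expected number of disagreements of $\check f$ is therefore at least $m/16$. At each of them, $|\tilde\eta(\check f)-\eta|\ge|\eta-\frac12|\ge c\ell^t$. Integrating over $z$, the average over $\theta$ of $\EB\|\tilde\eta(\check f)-\eta\|^2$ is at least
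\[
(\ell/2)^d\cdot\frac m{16}\cdot c^2\ell^{2t}\ge c'(k\log n)^{-2t/d}.
\]
This proves the proposition. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

D.~Balagu\'e, J.~A. Carrillo, T.~Laurent and G.~Raoul. Dimensionality of local minimizers of the interaction energy. \emph{Archive for Rational Mechanics and Analysis}, 209, 2013.

P.~L. Bartlett and A.~Tewari. Sparseness vs estimating conditional probabilities: Some asymptotic results. \emph{Journal of Machine Learning Research}, 8:775--790, 2007.

P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics}, 49, 2021.

P.~J. Bickel, Y.~Ritov and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37, 2009.

F.~Bunea. Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. \emph{Electronic Journal of Statistics}, 2, 2008.

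S.~Chatterjee. A general method for lower bounds on fluctuations of random variables. \emph{Annals of Probability}, 47, 2019.

A.~S. Dalalyan, M.~Hebiri and J.~Lederer. On the prediction performance of the Lasso. \emph{Bernoulli}, 23, 2017.

L.~Del Grande, C.~Brune and M.~Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.

V.~Duval and G.~Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Foundations of Computational Mathematics}, 15, 2015.

U.~Marteau-Ferey, F.~Bach and A.~Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. In \emph{Advances in Neural Information Processing Systems}, 2019.

A.~Rudi, R.~Camoriano and L.~Rosasco. Less is more: Nystr\"om computational regularization. In \emph{Advances in Neural Information Processing Systems}, 2015.

L.~Shi, X.~Huang, Y.~Feng and J.~A.~K. Suykens. Sparse kernel regression with coefficient-based $\ell_q$-regularization. \emph{Journal of Machine Learning Research}, 20, 2019.

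Ya.~G. Sinai. Statistics of shocks in solutions of inviscid Burgers equation. \emph{Communications in Mathematical Physics}, 148, 1992.

I.~Steinwart. Sparseness of support vector machines. \emph{Journal of Machine Learning Research}, 4:1071--1105, 2003.

R.~J. Tibshirani and J.~Taylor. Degrees of freedom in lasso problems. \emph{Annals of Statistics}, 40, 2012.

H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

Y.~Yang. Minimax nonparametric classification, Part I: Rates of convergence. \emph{IEEE Transactions on Information Theory}, 45, 1999.

Z.~Zhang, G.~Dai and M.~I. Jordan. Coherence functions with applications in large-margin classification methods. arXiv:1204.2049, 2012.

H.~Zou and T.~Hastie. Regularization and variable selection via the elastic net. \emph{Journal of the Royal Statistical Society, Series B}, 67, 2005.

\endgroup
\end{document}
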